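# E-admissibility in Influence Diagrams with Imprecise Probabilities is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of two standard decision criteria for influence diagrams with imprecise probabilities. Deciding whether a strategy is E-admissible under strong independence is complete for exponential time. So is deciding whether a lottery over strategies guarantees a given expected utility. Both results hold in polytrees with binary variables, and the first holds even when costly actions with interval success probabilities feed a single noisy-OR goal. These problems therefore have no polynomial-time algorithm, whether or not P equals NP. We also classify all libraries of binary probability tables that contain conjunction. If the tables are nondecreasing and supermodular, E-admissibility reduces to polynomially many credal optimizations. For every other library it is EXP-complete. Consequences for effects-based planning are discussed.

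## 1 INTRODUCTION

In an influence diagram with precise probabilities, a strategy is good if it maximizes expected utility. When the probabilities are only known to lie in sets, several criteria compete [24]. An optimist maximizes over strategies and probabilities together. A pessimist maximizes the worst-case expected utility (*Γ-maximin*), and may gain by drawing the strategy at random. Levi's *E-admissibility* [16] retains every strategy that is optimal for some distribution in the credal set.

De Campos and Ji [7] reduced strategy selection in Limited Memory Influence Diagrams (LIMIDs) [15] to inference in credal networks, and then to integer programming. Their reformulation also accepts imprecise chance nodes, in which case it computes the optimistic criterion. They left the other criteria for future work. The natural hope is that these are also credal inferences, or can be obtained from a moderate number of them.

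We show that this hope fails already in the following problem. There are $n$ actions. Each has a cost and succeeds with a probability that lies in a given interval. A reward is paid if at least one of the chosen actions succeeds. *Deciding whether a given set of actions is E-admissible is EXP-complete.* The same holds for Γ-maximin with lotteries, once each outcome may depend on its action and on one hidden binary condition. By the time hierarchy theorem, there is a $c>0$ such that neither problem can be solved in time $2^{O(s^c)}$ on inputs of size $s$. Polynomially many calls to an integer programming solver or to credal network inference do not suffice either, unless PSPACE = EXP.

For an explicit list of acts and states, both criteria are linear programs [24, 25]. Algorithms for imprecise decision trees and influence diagrams appear in [2, 3, 13], and the role of convexity in E-admissibility is examined in [6]. Precise strategy selection is NP-complete in polytrees, even with binary variables, and has an approximation scheme when width and domain sizes are bounded [20, 21]. For linear objectives with interval data, allowing lotteries can make robust optimization easier [19]. The closest result to ours is that zero-sum games whose payoffs are computed by an arbitrary circuit are EXP-complete [10, 11]. That result transfers to diagrams with unrestricted graphs, since a circuit can be drawn as a network. It does not apply to a noisy-OR, in which each uncertain parameter concerns one action and the actions meet in a single product. Our main step is to encode a computation in the higher moments of a mixture of such products.

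We also identify which local models cause the difficulty. When causes reinforce one another, a mixture of $n+1$ Bayesian networks always suffices to justify an E-admissible plan, and polynomially many optimizations over the credal sets decide the question. One table without this property, together with conjunction, makes the problem EXP-complete. The effects-based operations (EBO) model of [7] lies on the first side of this line.

Section 2 fixes the notation for diagrams, and Section 3 defines the criteria. Section 4 contains the reductions. Section 5 classifies libraries of tables and treats the EBO model. Section 6 discusses the scope of the results and open questions.

## 2 INFLUENCE DIAGRAMS

A LIMID is a directed acyclic graph with three kinds of nodes. We write $\pi(X)$ for the parents of $X$.

1. A *chance node* $C$ has a finite domain and one distribution for each configuration of $\pi(C)$.
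2. A *decision node* $D$ has a finite set of alternatives. A *policy* selects one of them for each configuration of $\pi(D)$.
3. A *utility node* $U$ has no children and carries a rational-valued function of $\pi(U)$.

A *strategy* $\Delta$ has one policy for each decision. It turns the diagram into a Bayesian network, and its expected utility is the expectation of the sum of the utility functions. The size of a diagram includes its tables and the space needed to write a strategy. In all our constructions the decisions have no parents. A strategy is then called a *plan*, and with binary decisions we identify it with the set of actions taken.

```
 U1    R1     U2    R2     U3    R3
 ^     |      ^     |      ^     |
 |     v      |     v      |     v
 D1 -> C1     D2 -> C2     D3 -> C3
       |            |            |
       |            v            v
       +----------> OR --------> OR ---> U
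```
Figure 1: A noisy-OR diagram with three actions.

Figure 1 shows a *noisy-OR diagram*. Action $D_j$ costs $c_j\ge0$. The root $R_j$ tells whether the action would work, and $C_j=D_j\wedge R_j$. A chain of OR nodes computes the goal, which is worth 1. The graph is a polytree, variables are binary, and no node has more than two parents. If $\beta_j=p(R_j=0)$, plan $x$ has expected utility $1-\mathrm{Loss}(x)$, where

$$\mathrm{Loss}(x)=\prod_{j\in x}\beta_j+\sum_{j\in x}c_j. \qquad (1)$$

## 3 CREDAL SETS

In an imprecise diagram each local distribution ranges over a polytope, given by its rational vertices. For a binary node this is an interval. A *scenario* $\theta$ picks one distribution from each polytope, and is called a *vertex* if it picks only vertices. We write $EU(\Delta,\theta)$ for the resulting expected utility. A *prior* $\mu$ is a finite mixture of scenarios, and $EU(\Delta,\mu)$ is the corresponding average.

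Expected utility is affine in each local distribution. Hence each scenario is equivalent, for all strategies at once, to a prior that picks the local vertices independently. In our constructions only roots are imprecise. The joint distributions of the roots given by priors are then exactly the members of the *strong extension* [5], which is the model adopted in [7].

### 3.1 DECISION CRITERIA

A *lottery* is a probability distribution over strategies. We study two problems.

- **E-admissibility.** Given a diagram and a strategy $\Delta^*$, is there a prior $\mu$ with $EU(\Delta^*,\mu)\ge EU(\Delta,\mu)$ for all $\Delta$? Such a prior is a *witness*.
- **Γ-maximin with lotteries.** Given a diagram and a rational number, is there a lottery whose expected utility reaches that number in every scenario?

As an example, take a noisy-OR diagram with two actions of cost 0.3 and $\beta_1,\beta_2\in[0,1]$. Taking both actions is optimal in no scenario, because the gains $\beta_1(1-\beta_2)$ and $\beta_2(1-\beta_1)$ cannot both exceed $1/4$. The plan is nevertheless E-admissible. Under the even mixture of $\beta=(0,1)$ and $\beta=(1,0)$ it yields 0.4, while a single action yields 0.2.

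The following facts are standard.

**Lemma 1** *A strategy fails to be E-admissible if and only if some lottery is strictly better at every vertex. Both problems belong to EXP.*

*Proof:* Priors may be restricted to vertices. The first claim is the minimax theorem for the matrix $EU(\Delta,\theta)-EU(\Delta^*,\theta)$. There are at most exponentially many strategies and vertices, and each entry can be computed in exponential time. So both problems are linear programs of exponential size. □

The other usual criteria are much easier. Suppose that expected utilities can be evaluated in polynomial time, as in polytrees. By their definitions, the optimistic criterion is in NP and Γ-maximin without lotteries is in $\Sigma_2^p$. *Maximality*, which asks that no single strategy be strictly better in all scenarios, is in $\Pi_2^p$. Asking whether a noisy-OR plan is optimal in one scenario gives an $\exists\forall$ sentence over the reals of polynomial size, and such sentences are decidable in PSPACE [23].

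## 4 EXPONENTIAL TIME AS A PLANNING PROBLEM

Fix a language $L$ in EXP and an input $I$. In this section "polynomial" means polynomial in $|I|$. We first express the question $I\in L$ by short linear inequalities, then by products, and finally by a diagram.

### 4.1 COMPUTATION AS A SYSTEM OF INEQUALITIES

Our later steps introduce errors of order $2^{-\mathrm{poly}}$, so we need a starting point that tolerates them. We use the theorem of Feige and Kilian [8]. It provides a polynomial-time referee who tosses private coins, exchanges private messages with two players, and names a winner. If $I\in L$, the first player has a randomized strategy that wins with probability at least $2/3$ against every opponent. If $I\notin L$, the second player has one.

By padding, assume that there are $m\ge4$ coins and $m$ rounds, and that in each round each player receives one bit and answers one bit. The players' views are strings $\sigma,\tau\in\{0,1\}^{2m}$ of alternating questions and answers. Put $\Lambda(\tau,\rho,\sigma)=1$ if, with coins $\rho$ and the answers recorded in the views, the referee asks exactly the recorded questions and the first player loses. Otherwise put $\Lambda=0$. This function is computable in polynomial time.

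The randomized strategies of the first player correspond to *realization weights* [14]. These are numbers $z_\sigma\ge0$, for $|\sigma|\le 2m$, with $z_\emptyset=1$ and

$$z_{\sigma0}=z_{\sigma1}=z_\sigma\quad(|\sigma|\text{ even}),\qquad z_{\sigma0}+z_{\sigma1}=z_\sigma\quad(|\sigma|\text{ odd}).$$

Define $v$ on strings of length $5m$ by $v_{\tau\rho\sigma}=\Lambda(\tau,\rho,\sigma)z_\sigma$. Call a shorter string $\omega$ a *choice* if $|\omega|$ is odd and less than $2m$. Put $v_\omega=\max(v_{\omega0},v_{\omega1})$ at choices, and $v_\omega=v_{\omega0}+v_{\omega1}$ elsewhere. The maxima select the second player's answers, so $2^{-m}v_\emptyset$ is the probability that the first player loses against a best reply.

Now regard $z$, $v$ and $t_0,\dots,t_{m-1}$ as real unknowns, and consider the homogeneous system below, where $b\in\{0,1\}$.

$$
\begin{aligned}
&z_\sigma>0,\qquad z_{\sigma b}>z_\sigma\ \ (|\sigma|\text{ even}),\qquad z_{\sigma0}+z_{\sigma1}>z_\sigma\ \ (|\sigma|\text{ odd}),\\
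&v_{\tau\rho\sigma}>\Lambda(\tau,\rho,\sigma) z_\sigma,\qquad v_\omega>v_{\omega b}\ \ (\text{choices}),\qquad v_\omega>v_{\omega0}+v_{\omega1}\ \ (\text{elsewhere}),\\
&z_\emptyset>t_0,\qquad t_j+t_j>t_{j+1},\qquad t_{m-1}>v_\emptyset.
\end{aligned}\qquad(2)
$$

Suppose that (2) has a solution, scaled so that $z_\emptyset=1$. Working down from the empty string, we can find realization weights $z'\le z$. Their values satisfy $v'\le v$, so $v'_\emptyset<t_{m-1}<2^{m-1}$. The first player thus loses with probability less than $1/2$ against every opponent, and $I\in L$.

Conversely, let $I\in L$, let $z^*$ describe the winning strategy, and put $\zeta=2^{-7m}$. Set $z_\sigma=z^*_\sigma+(|\sigma|+1)\zeta$. Compute $v$ by its recursion, adding $\zeta$ at every string. Set $t_0=1$ and $t_{j+1}=2t_j-\zeta$. Then

$$v_\emptyset\le 2^m/3+(2m+3)2^{5m}\zeta\le t_{m-1}-1.$$

So every inequality holds with slack at least $\zeta$, and all values lie in $[0,2^m]$. Dividing by $2^m$ gives a solution in $[0,1]$ with slack at least $2^{-8m}$.

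The next lemma puts this system in a symmetric form.

**Lemma 2** *From $I$ one can compute in polynomial time an integer $k$, in unary, and a circuit recognizing a set $F\subseteq(\{0,1\}^k)^7$, with the following properties.*

*(a) If $I\in L$, there are functions $\phi_0,\dots,\phi_6:\{0,1\}^k\to[-1,1]$ of mean zero such that $\sum_j\phi_j(a_j)\ge2^{-3k}$ for all $(a_0,\dots,a_6)\in F$.*

*(b) If $I\notin L$, some distribution on $F$ has seven uniform marginals.*

*Proof:* A *literal* is an unknown with a sign, and $\bar a$ is the opposite of $a$. Encode literals with $k=6m$ bits, letting spare names denote unknowns that are not used. Each inequality of (2) says that a sum of one, two or three literals is positive. Repeat its terms equally often to obtain six literals. Let $F$ consist of

- the tuples $(0,a_1,\dots,a_6)$ in which $a_1,\dots,a_6$ list such an inequality, in any order;
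- the tuples $(a_0,a,\bar a,a,\bar a,a,\bar a)$ with $a_0\ne0$.

Membership in $F$ can be tested in polynomial time, which gives the circuit.

For (a), let each of $\phi_1,\dots,\phi_6$ give the value of a literal in the solution above, with spare unknowns set to zero. Let $\phi_0(a_0)=2^{-3k}-2^{-2k}\mathbf 1[a_0=0]$. All seven functions have mean zero. The last six sum to at least $2^{-8m}\ge2^{-2k}$ on tuples of the first kind, and to zero on the others. This proves (a).

For (b), the system has no solution. By Gordan's theorem, some convex combination of its six-term sums is identically zero. Draw an inequality with these weights and order its literals at random. The six positions have a common marginal $\nu$, and $\nu(a)=\nu(\bar a)$. With probability $2^{-k}$ output this tuple, preceded by 0. Otherwise output a tuple of the second kind, with $a_0$ uniform among nonzero strings and $a$ drawn with probability $(1-\nu(a))/(2^k-1)$. Every position then takes every value with probability $2^{-k}$. □

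### 4.2 INEQUALITIES AS MOMENTS OF A PRODUCT

For $s\in\{\pm1\}^N$, $r\in\mathbb R^N$ and $B\subseteq\{1,\dots,N\}$, write $s_B=\prod_{i\in B}s_i$, and likewise $r_B$. Put

$$\Pi(s,r)=\prod_{i=1}^N(1+s_ir_i)=\sum_B s_Br_B.$$

In the diagrams, $s$ will be a plan and $r$ a small perturbation of the probabilities. A lottery under which any $d$ of the signs $s_i$ are uniform cancels all terms of degree 1 to $d$, and so is almost immune to the perturbation. We use a linear code to make the existence of such a lottery equivalent to case (b) of Lemma 2. The underlying duality between bounded independence and polynomials is well known [1].

**Lemma 3** *From $I$ one can compute in polynomial time integers $1\le d<N$, a rational $\gamma\in(0,1]$ and a circuit recognizing a set $S\subseteq\{\pm1\}^N$, such that the following holds for every $\delta\in(0,1]$.*

*(a) If $I\in L$, there is a distribution of $r$ on $\{\pm\delta\}^N$ with $\mathbb E\,\Pi(s,r)\ge1+\gamma\delta^d$ for all $s\in S$. There is another with $\mathbb E\,\Pi(s,r)\le1-\gamma\delta^d$ for all $s\in S$.*

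*(b) If $I\notin L$, there is a distribution of $s$ on $S$ with $|\mathbb E\,\Pi(s,r)-1|\le2^N\delta^{d+1}$ for all $r\in[-\delta,\delta]^N$.*

*Proof:* Naor and Naor [22] construct, in time polynomial in $k$, a $k\times\ell$ matrix $H$ over $\mathbb F_2$ in which every nonempty sum of rows has between $2\ell/5$ and $3\ell/5$ ones. In particular $H$ has rank $k$. Put $N=7\ell$, $d=\lfloor3\ell/5\rfloor$ and $\gamma=2^{-4k-3}$. Identify the bit $b$ with the sign $(-1)^b$, split $s$ into seven blocks $s^0,\dots,s^6$ of length $\ell$, and let

$$S=\{s:(Hs^0,\dots,Hs^6)\in F\}.$$

(a) Let $P(s)=2^{-k-3}\sum_j\phi_j(Hs^j)$, so that $P\ge\gamma$ on $S$. Expand each $\phi_j$ in parity functions. Its constant coefficient is zero, and the others have absolute value at most 1. A nonconstant parity of $Hs^j$ is a monomial $s_B$, where $B$ is the support of a nonempty sum of rows. Hence

$$P(s)=\sum_{1\le|B|\le d}P_Bs_B,\qquad\sum_B|P_B|\le1.$$

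Draw $y\in\{\pm1\}^N$ with probability $2^{-N}\big(1\pm\sum_BP_B\delta^{d-|B|}y_B\big)$. These numbers are nonnegative and sum to one. For $r=\delta y$ we obtain $\mathbb E\,\Pi(s,r)=1\pm\delta^dP(s)$.

(b) Draw $(a_0,\dots,a_6)$ as in Lemma 2(b). Then draw the blocks independently, each uniformly among the solutions of $Hs^j=a_j$. Let $1\le|B|\le d$. Given the tuple, $s_B$ has mean zero unless the part of $B$ in every block belongs to the row space of $H$. Two nonempty parts of that kind would have total size at least $4\ell/5>d$. If there is just one, then $s_B$ is a nonconstant parity of a single $a_j$, which is uniform. So $\mathbb E\,s_B=0$ in all cases. Each term with $|B|>d$ contributes at most $\delta^{d+1}$ in absolute value. □

### 4.3 CIRCUITS AS ACTION COSTS

It remains to confine the decision maker to the set $S$. The graph of a noisy-OR cannot do this, so the costs must.

**Lemma 4** *Given a circuit with $p$ inputs, one can compute in polynomial time positive integers $W$ and $w_1,\dots,w_n\le2W$, with $n$ linear in the circuit size, such that the solutions $x\in\{0,1\}^n$ of $\sum_jw_jx_j=W$ correspond bijectively, through their first $p$ bits, to the accepted inputs. The solution for a given accepted input is computable in polynomial time.*

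*Proof:* This is the usual reduction to subset sum. Use NAND gates. For a gate with inputs $a,b$ and output $o$, write $a+b+2o+o'=3$ with a new bit $o'$. This equation forces the correct value of $o$ and determines $o'$. For each input $a$ write $a+a'=1$ with a new bit $a'$, and require the final output to equal 1. No left side exceeds 5, so the equations can be combined as the digits of one equation in base 6. Coefficients are at most 2 and right sides are at least 1, whence $w_j\le2W$. □

Call the solutions *valid* plans, and put $t(x)=\sum_jw_jx_j/W$. Suppose that action $j$ fails with probability $e^{-w_j/W}$ and costs $w_j/(eW)$. Then the loss (1) equals $e^{-t}+t/e$. This convex function has its minimum $2/e$ at $t=1$, and its second derivative is at least $e^{-2}$ on $[0,2]$. Therefore

$$e^{-t(x)}+t(x)/e\ \ge\ 2/e+\lambda\quad\text{for invalid }x,\qquad\lambda=\frac1{16W^2}. \qquad(3)$$

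The device of placing integers in the exponents of probabilities comes from the NP-hardness proofs of [20, 21]. We shall perturb these probabilities by the much smaller amount

$$\delta=\gamma\lambda\,2^{-N-4}. \qquad(4)$$

Note that $\delta^{d+1}$ has polynomially many bits. This already settles the pessimistic criterion.

**Theorem 1** *Γ-maximin with lotteries is EXP-complete, even in polytrees with binary variables, at most two parents per node, parentless decisions and imprecision only at roots.*

*Proof:* Apply Lemma 4 to the circuit for $S$, with $s_j=(-1)^{x_j}$ for $j\le N$. Use the graph of Figure 1. For $j\le N$, the root $R_j$ takes values $y_j=\pm1$, and its mean $r_j$ ranges over $[-\delta,\delta]$. Put

$$p(C_j=0\mid x_j,y_j)=\tfrac12e^{-w_jx_j/W}(1+s_jy_j).$$

For $j>N$, let $C_j$ ignore its root and equal 0 with probability $e^{-w_jx_j/W}$. Action $j$ costs $2^{-N}w_j/(eW)$. The loss, that is, the probability of missing the goal plus the costs, satisfies

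$$2^N\,\mathrm{Loss}(x)=e^{-t(x)}\,\Pi(s,r)+t(x)/e.$$

For a valid plan this is $(1+\Pi(s,r))/e$. Since $\Pi\ge1-N\delta$, for an invalid plan it is at least $2/e+\lambda-N\delta\ge2/e+\delta$.

If $I\in L$, Lemma 3(a) gives a prior under which every plan has $2^N\mathrm{Loss}\ge(2+\gamma\delta^d)/e$. Every lottery therefore does at least this badly in some scenario. If $I\notin L$, Lemma 3(b) gives a lottery over valid plans with $2^N\mathrm{Loss}\le(2+\gamma\delta^d/2)/e$ in every scenario.

Replace $1/e$ and the numbers $e^{-w_j/W}$ by rational approximations from below. Polynomially many bits keep the change in every loss below a tenth of the gap between the two cases. A rational threshold then separates them. Since EXP is closed under complement, the problem is EXP-hard, and Lemma 1 gives membership. □

### 4.4 NOISY-OR DIAGRAMS

In a noisy-OR diagram, a parameter affects only the plans that take its action. We imitate the factor $1+s_ir_i$ by a pair of actions $i^+,i^-$. The difficulty is that a scenario may move their two probabilities in the same direction. We prevent it from gaining by this with one extra competing plan.

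Take $2N$ *pair actions* $i^\pm$ and three *marker actions* $m_0,m_1,m_2$. Apply Lemma 4 to a circuit on these $2N+3$ bits that accepts exactly the following sets:

- all pair actions and $m_0$;
- all pair actions and $m_1$;
- the actions $i^{s_i}$ for $i\le N$, and $m_2$, where $s\in S$.

Denote the corresponding valid plans by $x^*$, $x'$ and $x^s$. Define $\delta$ by (4), and put $\varepsilon=\gamma\delta^{d+1}/4$ and $M_0=(1-\delta^2)^N$. Action $j$ has

$$\beta_j=\alpha_j\,e^{-w_j/W},\qquad c_j=(w_j/W+\kappa_j)/e,$$

with the parameters of Table 1.

| Action | $\alpha_j$ | $\kappa_j$ |
|---|---|---|
| pair actions | any value in $[1-\delta,1+\delta]$ | $0$ |
| $m_0$ | $1/M_0$ | $0$ |
| $m_1$ | $(1+\delta)/M_0$ | $\varepsilon-\delta$ |
| $m_2$ | $1$ | $\varepsilon-\gamma\delta^d$ |
| all others | $1$ | $0$ |

Table 1: Parameters of the noisy-OR diagram.

We have $0<\alpha_j\le(1+\delta)^2<e^{1/W}$ and $\kappa_j\ge-\delta>-1/W$. So the $\beta_j$ are probabilities and the costs are positive. Put

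$$q=\frac1{M_0}\prod_i\alpha_{i^+}\alpha_{i^-}-1.$$

Substitution in (1) gives $e\,\mathrm{Loss}(x^*)=2+q$ and

$$e\,[\mathrm{Loss}(x')-\mathrm{Loss}(x^*)]=\delta q+\varepsilon, \qquad(5)$$

$$e\,[\mathrm{Loss}(x^s)-\mathrm{Loss}(x^*)]=\prod_i\alpha_{i^{s_i}}-1-q-\gamma\delta^d+\varepsilon. \qquad(6)$$

Write $\alpha_{i^\pm}=A_i(1\pm r_i)$ and $A=\prod_iA_i$. The product in (6) is then $A\,\Pi(s,r)$. At a vertex, either the two members of a pair take opposite endpoints and $(A_i,r_i)=(1,\pm\delta)$, or they take the same endpoint and $(A_i,r_i)=(1\pm\delta,0)$. In both cases $A_i^2\le\alpha_{i^+}\alpha_{i^-}/(1-\delta^2)$. Hence at every vertex

$$A\le\sqrt{1+q}\le1+q/2,\qquad A\le(1+\delta)^N\le2. \qquad(7)$$

We can now prove the main result.

**Theorem 2** *E-admissibility is EXP-complete, even in noisy-OR diagrams.*

*Proof:* We show that $x^*$ is E-admissible if and only if $I\in L$.

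Let $I\in L$. Draw $r$ from the first distribution of Lemma 3(a), and set $\alpha_{i^\pm}=1\pm r_i$. This is a prior on vertices with $q=0$ and $A=1$. By (5) and (6), every other valid plan has expected loss at least $\varepsilon/e$ above that of $x^*$, which is $2/e$. For any plan, the product of its $\alpha_j$ is at least $1-2N\delta$ and the sum of its $\kappa_j$ is at least $-2\delta$. By (3), an invalid plan has loss at least

$$2/e+\lambda-(2N+2)\delta\ge2/e+\varepsilon.$$

So the prior is a witness, with margin $\varepsilon/e$.

Let $I\notin L$, and draw $s$ as in Lemma 3(b). At every vertex, (7) and (4) give

$$\mathbb E\,[A\,\Pi(s,r)]\le A+2^{N+1}\delta^{d+1}\le1+q/2+\gamma\delta^d/2.$$

The mean of (6) is therefore at most $-q/2-\gamma\delta^d/2+\varepsilon$. Consider the lottery that plays $x'$ with probability $1/(1+2\delta)$ and the random plan $x^s$ otherwise. The terms in $q$ cancel. At every vertex, $e$ times the excess of its loss over that of $x^*$ is at most

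$$\varepsilon-\frac{\gamma\delta^{d+1}}{1+2\delta}\le-\varepsilon.$$

By Lemma 1, $x^*$ is not E-admissible.

Finally, replace $1/e$ and the $e^{-w_j/W}$ by positive rational approximations from below. With polynomially many bits, each loss at each vertex changes by less than $\varepsilon/10$. Both conclusions had margin $\varepsilon/e$, so both survive. Membership in EXP is Lemma 1. □

The same construction shows that a witness may have to be exponentially large. No algorithm is involved in this statement, so we allow real parameters.

**Theorem 3** *For every $N\ge2$, there is a noisy-OR diagram with $O(N)$ actions and an E-admissible plan whose only witness is a mixture of $2^{N-1}$ scenarios.*

*Proof:* Use the construction above with $S=\{s:\prod_is_i=1\}$, $d=N$, $\gamma=1$ and $\varepsilon=0$. The circuit has size $O(N)$. If $y$ is uniform on $S$, then $\mathbb E\,\Pi(s,\delta y)=1+\delta^N$ for $s\in S$. So $\alpha_{i^\pm}=1\pm\delta y_i$ is a witness, as before.

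Take any witness, and replace each of its scenarios by the equivalent product distribution on vertices. Equation (5) gives $\mathbb Eq\ge0$, and (6) gives

$$\mathbb E\,[A\,\Pi(s,r)]\ge1+\delta^N+\mathbb Eq\qquad(s\in S).$$

The average of $\Pi(s,r)$ over $S$ is $1+\prod_ir_i$. At a vertex we have $A\prod_ir_i\le\delta^N$, with equality only if $r=\delta y$ for some $y\in S$. By (7), the average of the left sides is at most $1+\delta^N+\mathbb Eq/2$. Thus $\mathbb Eq=0$ and all these inequalities are tight. In particular $r=\delta y$ with $y\in S$ almost surely, $A=1$, and $\mathbb E\,\Pi(s,\delta y)$ is constant on $S$.

On $S$, the monomials of complementary sets coincide, and monomials from different complementary pairs are linearly independent. So $(\delta^{|B|}+\delta^{N-|B|})\,\mathbb Ey_B=0$ for every proper nonempty $B$. Hence $y$ is uniform on $S$.

A product distribution under which $\alpha_{i^+}$ and $\alpha_{i^-}$ always take opposite endpoints is a point mass. So the original scenarios were these $2^{N-1}$ vertices. □

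### 4.5 DIAGRAMS WITHOUT LONG NUMBERS

The preceding reductions store a circuit in the digits of the parameters. Larger, but still bounded, domains remove the need for this. A *finite-state diagram* is a chain $X_1\to\dots\to X_n\to U$ in which $X_j$ is a deterministic function of its predecessor, a parentless decision $D_j$ and a root $R_j$. All domains have bounded size, and each root may have any distribution. The strong extension then contains all joint distributions of the roots. The proof below uses the familiar fact that a finite automaton can check one step of a Turing machine, as in [9].

**Theorem 4** *E-admissibility and Γ-maximin with lotteries are EXP-complete in finite-state diagrams whose tables come from a fixed finite set. In the same diagrams, the optimistic criterion, Γ-maximin without lotteries and maximality take linear time.*

*Proof:* Alternating polynomial space equals EXP [4]. By padding, some EXP-complete language is decided by an alternating machine that stays on its $n$ input cells, always halts, and has two successors at each non-halting configuration. Write configurations as words in $\Sigma^n$, and let $c_0$ be the initial one. Consider the following constraints on a distribution $p$ over $\Sigma^n$:

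1. $p(c)\le p(c_0)$ for every word $c$;
2. $p(c)\le p(c')$ if $c$ is universal and $c'$ is a successor of $c$;
3. $p(c)\le p(c')+p(c'')$ if $c$ is existential with successors $c',c''$;
4. $p(c)\le0$ if $c$ halts and rejects.

If the machine accepts, the uniform distribution on the reachable configurations from which it accepts satisfies all constraints. Conversely, a solution has $p(c_0)>0$. Induction on the remaining running time shows that the machine accepts from every reachable configuration of positive probability.

Let the roots spell a word $y\in\Sigma^n$. Let the decisions spell three words $c,c',c''$, with $D_1$ also giving a type from 0 to 4. If the plan describes a constraint of that type, its utility is the left side minus the right side, evaluated at the point mass on $y$. Otherwise its utility is zero. A fixed automaton computes this number from the $j$th letters of $c,c',c'',y$ and $c_0$, read in order. We take $X_j$ to be its state.

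A plan of type 0 always has utility zero. It is thus E-admissible exactly when the constraints are solvable. By Lemma 1, this fails exactly when some lottery guarantees a positive value.

To obtain a non-strict threshold, exchange the roles of the decisions and the roots, and negate the utility. A lottery is now a distribution $p$ on $\Sigma^n$, and it guarantees at least zero exactly when it satisfies the constraints.

For the easy criteria, the optimistic value is the best utility of a reachable final state. The worst case of a plan depends only on the set of final states that the roots can produce. These sets evolve deterministically along the plan, and there are boundedly many of them, so one pass finds all attainable sets. For maximality, apply the same method to pairs of states, one for the given plan and one for its competitor. □

## 5 LIBRARIES OF TABLES

We now ask which local models produce the jump to exponential time. A *table* is a rational-valued function $g:\{0,1\}^k\to[0,1]$, giving the probability that a node equals 1. A *library* $\mathcal T$ is a finite set of tables that contains the AND of two inputs. In a *$\mathcal T$-diagram*:

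- all variables are binary, and the $n$ decisions have no parents;
- root chance nodes have interval probabilities, and the other chance nodes use tables from $\mathcal T$;
- each utility node has one parent, and is nondecreasing if that parent is a chance node.

A table is *complementary* if it is nondecreasing and supermodular, the latter meaning that $g(a)+g(b)\le g(a\wedge b)+g(a\vee b)$. AND is complementary and OR is not. The next lemma is a form of Wellman's propagation of positive synergies [26].

**Lemma 5** *If all tables are complementary, then $EU(x,\theta)$ is supermodular in the plan $x$ for every scenario $\theta$.*

*Proof:* The total utility $f$ is supermodular in all variables and nondecreasing in each chance variable. We average out the chance nodes in reverse topological order, and check that both properties persist. Let $g$ be the table of the node being removed, constant for a root, and let $f'$ be the result. Monotonicity is clear.

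Let $a,b$ be configurations of the remaining variables. We have $g(a\wedge b)\le\min(g(a),g(b))$ and $g(a)+g(b)-g(a\wedge b)\le g(a\vee b)\le1$. So there are random bits $Y,Z$ with means $g(a),g(b)$ such that $Y\wedge Z$ has mean $g(a\wedge b)$ and $Y\vee Z$ has mean at most $g(a\vee b)$. Then

$$f'(a)+f'(b)\le\mathbb E\,[f(a\wedge b,Y\wedge Z)+f(a\vee b,Y\vee Z)]\le f'(a\wedge b)+f'(a\vee b).\quad\square$$

The following theorem shows that this is the only way to avoid EXP-completeness, provided that PSPACE differs from EXP.

**Theorem 5** *Let $\mathcal T$ be a library.*

*(a) If all its tables are complementary, every E-admissible plan has a witness with at most $n+1$ vertices. E-admissibility in $\mathcal T$-diagrams is in $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}\subseteq\mathrm{PSPACE}$, and in $\mathrm P^{\mathrm{NP}}$ for bounded induced width.*

*(b) Otherwise, E-admissibility in $\mathcal T$-diagrams is EXP-complete.*

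*Proof:* (a) For $z\in[0,1]^n$, consider the lottery that draws $u$ uniformly from $[0,1]$ and takes the actions with $z_j>u$. It uses at most $n+1$ plans. Let $G_\theta(z)$ be its expected utility in scenario $\theta$, minus that of the given plan $x^*$. This is the Lovász extension of a supermodular function. By [18], it is the minimum of affine functions indexed by the orderings of the actions, and an ordering that sorts $z$ attains the minimum. In particular it is concave. Let $G(z)$ be the minimum of $G_\theta(z)$ over vertices $\theta$.

If $G(z)>0$ for some $z$, Lemma 1 shows that $x^*$ is not E-admissible. Otherwise, the convex sets $\{z:G_\theta(z)>0\}$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. The minimax theorem for concave functions gives a mixture $\mu$ of these vertices with $\sum_\theta\mu_\theta G_\theta(z)\le0$ for all $z$. Taking $z\in\{0,1\}^n$ shows that $\mu$ is a witness.

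It thus suffices to maximize $G$. This is a linear program in $n+1$ variables, each of whose constraints has polynomial size. The ellipsoid method solves such a program with polynomially many calls to a separation procedure [12]. To separate at $z$, sort $z$ and find the vertex that minimizes a linear combination of $n+2$ expected utilities. This is an NP optimization, given an oracle for evaluating expected utilities. A PP oracle suffices for the evaluation, and none is needed for bounded induced width.

(b) We first build two fixed subnetworks. If a table is not supermodular, fix all but two of its inputs, using roots of probability 0 or 1, so that the second difference is negative. If a table is not nondecreasing, fix all but one input so that it decreases, and feed that input with an AND. In either case, on independent inputs with probabilities $p,p'$, the output has probability

$$h(p,p')=h_0+h_1p+h_2p'-h_3pp',\qquad h_3>0.$$

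The values $h(0,0)$, $h(0,1)$ and $h(1,0)$ cannot all vanish, since $h(1,1)\ge0$. By symmetry we may assume $h(0,p')>0$ for $0<p'<1$. The slope in $p$ is nonzero for $p'=1/2$ or for $p'=1/3$. Supplying that value from a precise root gives a subnetwork $u$ with one input and output probability $a(1+bp)$, where $a>0$ and $b\ne0$. Each use of $h$ or $u$ below is a fresh copy.

Take $S$ from Lemma 3. Apply Lemma 4 to a circuit on actions $i^\pm,m_0,m_1$ that accepts the set $\{m_0\}$ and, for each $s\in S$, the set consisting of $m_1$ and the actions $i^{s_i}$. Call the valid plans $x^*$ and $x^s$. We can add the term $-K(\sum_jw_jx_j-W)^2$ to the expected utility, for any rational $K>0$. To do so, place the reward $2Kw_jw_l/h_3$ on a copy of $h(D_j,D_l)$ for each $j<l$, and correct the affine terms by utilities on the decisions.

Put $\delta=\min(\gamma6^{-N}/8,\,|b|/6)$, $\eta=3\delta/|b|$ and $t=b\eta$. For each $i\le N$, create a root $R_i$ with probability $p_i\in[0,2\eta]$, and precise roots $Y_i$ and $Z_i$ with probabilities $\eta$ and $1/(2+t)$. With chains of ANDs, form the nodes

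$$T=D_{m_1}\wedge\bigwedge_i\big[u(D_{i^+}\wedge R_i)\wedge u(D_{i^-}\wedge Y_i)\big],\qquad T^*=D_{m_0}\wedge\bigwedge_iu(R_i\wedge Z_i).$$

Give $T$ the reward $a^{-2N}$ and $T^*$ the reward $a^{-N}(1+t/2)^N$. Charge $m_0$ the additional cost $\gamma\delta^d/2$. Take $K$ greater than the sum of the two rewards, so that invalid plans have negative expected utility. Write

$$t_i=bp_i,\qquad M=\prod_i\Big(1+\frac{t+t_i}2\Big),\qquad r_i=\frac{t_i-t}{2+t+t_i}.$$

The terms of each conjunction are independent in every scenario, so

$$EU(x^*)=M-\gamma\delta^d/2,\qquad EU(x^s)=\prod_{s_i=1}(1+t_i)\prod_{s_i=-1}(1+t)=M\,\Pi(s,r).$$

Here $|t|=3\delta$ and $t_i$ ranges between 0 and $2t$. Hence $1/2\le M\le2$, and $EU(x^*)>0$. The number $r_i$ ranges between $-t/(2+t)$ and $t/(2+3t)$. This interval contains $[-\delta,\delta]$ and lies within $[-3\delta,3\delta]$.

If $I\in L$, realize the second distribution of Lemma 3(a) by scenarios, and reweight them in proportion to $1/M$. Under the resulting prior, $M(\Pi-1)$ has mean $\mathbb E[\Pi-1]/\mathbb E[1/M]\le-\gamma\delta^d/2$ for every $s\in S$. So this prior is a witness.

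If $I\notin L$, apply Lemma 3(b) with $3\delta$. In every scenario, the mean of $M(\Pi-1)$ over $s$ is at least $-2^{N+1}(3\delta)^{d+1}\ge-\gamma\delta^d/4$. The lottery over the plans $x^s$ is therefore strictly better than $x^*$. Lemma 1 completes the proof. □

### 5.1 EBO PLANNING

The military planning diagram of [7] has eleven costly actions and one rewarded goal. Its tables depend only on how many inputs are achieved.

- The main goal has probabilities $0,\ 0.3,\ 0.6,\ 1$.
- Each subgoal has probabilities $0,\ 0.5,\ 1$.
- Each intermediate node has probability $\max(0,1-j/2)$ when $j$ inputs are missing.
- An outcome is the AND of its action and a root of probability 0.9, if an action that is not taken has no effect.

Each table is a nondecreasing convex function of the number of achieved inputs, and so is complementary. If the success rates are replaced by intervals, Theorem 5(a) applies. Every E-admissible plan is then justified by a mixture of at most twelve Bayesian networks. Larger models of bounded width built from these tables need only polynomially many calls to an integer programming solver.

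The model lies on the boundary of this class. Suppose that the library also offers a subgoal with probabilities $0,\ 0.51,\ 1$, so that either input partly substitutes for the other. By Theorem 5(b), E-admissibility for that library is EXP-complete.

## 6 CONCLUSION

We have shown that the correspondence between strategy selection and credal inference does not extend to E-admissibility or to Γ-maximin with lotteries, unless PSPACE = EXP. Both problems are EXP-complete in binary polytrees. For E-admissibility, one noisy-OR with interval probabilities and action costs is enough, and complementarity of the tables is the exact condition that avoids this complexity.

The results also put a price on convexity. Taking the convex hull of a set of Bayesian networks changes no lower or upper expectation. Yet it raises E-admissibility in noisy-OR diagrams from a problem in PSPACE to an EXP-complete one, and a witness may need exponentially many networks.

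Our lower bounds concern exact decisions, and the margins in the reductions are exponentially small or smaller. In noisy-OR diagrams this cannot be avoided. Sampling $O(n/\epsilon^2)$ vertices from a witness preserves all expected utilities within $\epsilon$, as in [17]. Hence distinguishing E-admissible plans from plans that some lottery beats by an inverse polynomial margin is in $\Sigma_2^p$. Methods with a guaranteed error, in the spirit of [7], are therefore the natural direction for these criteria.

We leave open whether the upper bounds of Theorem 5(a) are tight, and whether Theorem 5(b) holds in polytrees for every library. The complexity in binary polytrees with a single utility node, where precise strategy selection is polynomial [21], is also open.
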